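\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\A{\mathbf{A}}
\def\B{\mathbf{B}}
\def\K{\mathbf{K}}
\def\M{\mathbf{M}}
\def\Q{\mathbf{Q}}
\def\om{\mathbf{\Omega}}
\def\eps{\varepsilon}

\title[Measure of unions of semi-algebraic sets: an elementary proof]
{An elementary convergence proof for the measure of unions of basic semi-algebraic sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

Lasserre and Emin approximate the Lebesgue or Gaussian measure of a finite union $\om$ of basic
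semi-algebraic sets, and its moments on $\om$, by a hierarchy of semidefinite programs. We give a
short proof of their convergence theorem, with or without Stokes constraints, for compact and
non-compact sets alike. It uses no Positivstellensatz, no solution of a moment problem and no
extraction of subsequences. The constraints of the hierarchy make every feasible functional
bounded for the $L_2$-norm. Hence a certificate of positivity only has to hold up to a small error in
$L_2$, and such a certificate is obtained by approximating pointwise square roots by polynomials.\\
{\bf Keywords:} Lebesgue and Gaussian measure; semi-algebraic sets; sums of squares; semidefinite programming\\
{\bf MSC:} 28A75 41A10 44A60 90C22

\section{Introduction}

Let $\mu$ be a finite Borel measure on $\R^n$ whose moments are known, and let $\om\subset\R^n$ be
semi-algebraic. One would like to compute guaranteed bounds on $\mu(\om)$ from these moments.
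Henrion et al.\ \cite{sirev} obtained a converging sequence of such bounds by semidefinite programming
when $\om$ is compact and basic, and Lasserre \cite{gauss} did so for the Gaussian and exponential measures
of unbounded basic sets. Lasserre and Emin \cite{LE} then treated a union $\om=\bigcup_i\om_i$ of
overlapping basic sets. Their main theorem states that the optimal values of the hierarchy decrease to
the desired integral, and that its optimal solutions recover all moments of $\mu$ on $\om$.

The convergence proofs that we know of follow one of two routes. In the {\it primal} one
\cite{sirev,gauss,LE}, one extracts a convergent subsequence of optimal solutions, represents the limit by
measures, locates their supports, shows that their sum is dominated by $\mu$, and concludes by a uniqueness
theorem for an infinite-dimensional linear program. The representation step rests on Putinar's
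Positivstellensatz \cite{putinar} in the compact case. In the Gaussian case it rests on the solution of the
multivariate moment problem under Carleman's condition, together with a further theorem on supports. Tacchi
\cite{tacchi} gives a general convergence theorem of this kind for compact sets.

In the {\it dual} route one approximates the indicator function of the set from above by a polynomial, and
certifies the resulting inequalities with Putinar's theorem; see e.g.\ \cite[\S2]{gibbs}, and
\cite{korda,rates} for quantitative versions. This is short once the Positivstellensatz is granted, but it is
confined to compact sets with an Archimedean description.

\subsection*{Contribution}
We prove Theorems 3.2 and 3.4 of \cite{LE}, and the extension to non-compact sets outlined in
\cite[\S3.4]{LE}, without any of these representation theorems. The proof has three ingredients.

$\bullet$ A function that is nonnegative on $\{\x: g_j(\x)\geq0,\ j=1,\ldots,m\}$ can trivially be written
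$u_0^2+\sum_jg_ju_j^2$ with {\it measurable} $u_j$. Replacing the $u_j$ by polynomials leaves an error that is
small in $L_2(\mu)$, and by Cauchy--Schwarz every feasible solution of the hierarchy is small on this error.

$\bullet$ This gives the asymptotic upper bound (\ref{key}) for an {\it arbitrary} polynomial objective.
Convergence of all moments follows by applying that bound to a perturbation of the given objective.

$\bullet$ The Stokes constraints are verified on lines, by the fundamental theorem of calculus. No regularity of
$\partial\om$ is involved.

For a measure on a box, which is the setting of the two theorems, we need only the Weierstrass approximation
theorem and basic integration theory. For the Gaussian and exponential measures, Weierstrass' theorem is replaced
by a short Fourier argument. The classical Denjoy--Carleman theorem in one variable enters only in the
extension to all measures that satisfy Carleman's condition.

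\begin{rem}
The closest earlier work is that of Henrion \cite{henrion}. He shows by a separation argument that, under
Carleman's condition, a quadratic module is $L_2(\mu)$-dense in the corresponding cone of nonnegative polynomials
\cite[Theorem 5]{henrion}, and he uses this in place of a Positivstellensatz to analyze a {\it regularized}
hierarchy for polynomial optimization. Our Lemma \ref{squares} is a version of that density theorem for measurable
functions, with a direct proof by the familiar device of approximating square roots; for related closure results see
\cite{ghasemi,kurdyka}. What we add is that the hierarchy of \cite{LE} needs no regularization, because its own
constraints supply the $L_2$ bound at each finite order. For infinite sequences, the same constraints were shown in
\cite{bounded} to force a bounded density.
\end{rem}

\section{Notation, definitions and preliminary results}

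\subsection{Notation and definitions}
We write $\R[\x]_d$ for the real polynomials of degree at most $d$ in $\x=(x_1,\ldots,x_n)$, and
$a^+:=\max(a,0)$. Throughout, $\mu$ is a finite Borel measure on $\R^n$ with finite moments
$z_\alpha:=\int\x^\alpha d\mu$, $\alpha\in\N^n$. The programs below are homogeneous in $\mu$, so we normalize
$\mu(\R^n)=1$. The norm of $L_t(\mu)$ is denoted by $\Vert\cdot\Vert_t$.

\subsection*{Moment and localizing matrices}
A vector $\y=(y_\alpha)_{\vert\alpha\vert\leq2d}$ defines a linear functional $L_\y$ on $\R[\x]_{2d}$ by
$L_\y(\x^\alpha):=y_\alpha$. If $g\in\R[\x]$ and $2k+\deg g\leq2d$, then $\M_k(g\,\y)$ is the matrix of the quadratic
form $s\mapsto L_\y(gs^2)$ on $\R[\x]_k$ in the monomial basis. For $g=1$ we write $\M_k(\y)$. Thus
$\M_k(g\,\y)\succeq0$ means that $L_\y(gs^2)\geq0$ for all $s\in\R[\x]_k$.

\subsection{Approximation by weighted squares}

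\begin{assumption}\label{dense}
The polynomials are dense in $L_6(\mu)$.
\end{assumption}

This holds whenever $\mu$ has compact support: continuous functions on the support are dense in $L_6(\mu)$, and
they are uniform limits of polynomials. Measures with unbounded support are treated in \S\ref{noncompact}.

\begin{lemma}\label{squares}
Let Assumption \ref{dense} hold. Let $g_0:=1$, let $g_1,\ldots,g_m\in\R[\x]$ with $m\geq0$, and let
$w\in L_2(\mu)$ be a real Borel function that is nonnegative on $\K:=\{\x:g_j(\x)\geq0,\ j=1,\ldots,m\}$. For every
$\eps>0$ there are $s_0,\ldots,s_m\in\R[\x]$ such that
\[\Big\Vert\, w-\sum_{j=0}^mg_j\,s_j^2\,\Big\Vert_2\,\leq\,\eps.\]
\end{lemma}

\begin{proof}
If $w(\x)\geq0$, put $j(\x):=0$. Otherwise $\x\notin\K$, and we let $j(\x)$ be the first index with $g_j(\x)<0$.
Define $u_j(\x):=\sqrt{w(\x)/g_j(\x)}$ if $j=j(\x)$, and $u_j(\x):=0$ if not. Then $w=\sum_jg_ju_j^2$, with at most
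one nonzero term at each point. So the functions $\sum_jg_j\min(u_j,N)^2$ are dominated by $\vert w\vert$, and
they tend to $w$ in $L_2(\mu)$ as $N\to\infty$. It remains to approximate $g_jv^2$ for a bounded Borel function $v$.
By H\"older's inequality,
\[\Vert g_js^2-g_jv^2\Vert_2\,\leq\,\Vert g_j\Vert_6\,\Vert s+v\Vert_6\,\Vert s-v\Vert_6,\]
and the right-hand side tends to $0$ as the polynomial $s$ tends to $v$ in $L_6(\mu)$.
\end{proof}

\section{Main result}

\subsection*{The context}
Given polynomials $g_{ij}$, let
\[\om:=\bigcup_{i=1}^p\om_i,\qquad\om_i:=\{\x\in\R^n:\ g_{ij}(\x)\geq0,\ j=1,\ldots,m_i\}.\]
Put $g_{i0}:=1$ and $r_{ij}:=\lceil\deg(g_{ij})/2\rceil$. The sets
\[\A_i:=\om_i\setminus(\om_1\cup\cdots\cup\om_{i-1}),\qquad i=1,\ldots,p,\]
form a partition of $\om$. Let $f\in\R[\x]$ be positive $\mu$-almost everywhere on $\om$, and let
$f^*:=\int_\om f\,d\mu$. The choice $f=1$ gives $f^*=\mu(\om)$.

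\subsection{The hierarchy of semidefinite relaxations}
Let $d_0$ be the largest of $\lceil\deg(f)/2\rceil$ and the $r_{ij}$. For $d\geq d_0$, the relaxation of \cite{LE} is
\begin{equation}\label{sdp}
\Q_d:\quad\begin{array}{rl}
\rho^f_d=\displaystyle\sup_{\y^1,\ldots,\y^p}&\displaystyle\sum_{i=1}^pL_{\y^i}(f)\\[10pt]
\mbox{s.t.}&\M_d(\z-\sum_{i=1}^p\y^i)\succeq0,\\[3pt]
&\M_{d-r_{ij}}(g_{ij}\,\y^i)\succeq0,\quad j=0,\ldots,m_i;\ i=1,\ldots,p.
\end{array}
\end{equation}
The constraints with $j=0$ read $\M_d(\y^i)\succeq0$. Combined with the first constraint, they give
\begin{equation}\label{sandwich}
0\,\preceq\,\M_d(\y^i)\,\preceq\,\M_d(\z),\qquad i=1,\ldots,p.
\end{equation}
Hence, by the Cauchy--Schwarz inequality for the positive semidefinite form $\M_d(\y^i)$,
\begin{equation}\label{cs}
L_{\y^i}(e)^2\,\leq\,L_{\y^i}(1)\,L_{\y^i}(e^2)\,\leq\,\Vert e\Vert_2^2,\qquad\forall e\in\R[\x]_d.
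\end{equation}

\begin{prop}\label{main}
Let Assumption \ref{dense} hold. For each $d\geq d_0$ let $(\y^{1,d},\ldots,\y^{p,d})$ be feasible for $\Q_d$, and put
$\Lambda_d:=\sum_iL_{\y^{i,d}}$. Then:

\noindent
{\rm (a)} For every $a\in\R[\x]$,
\begin{equation}\label{key}
\limsup_{d\to\infty}\Lambda_d(a)\,\leq\,\int_\om a^+\,d\mu.
\end{equation}
{\rm (b)} If $\Lambda_d(f)\geq f^*$ for all $d$, then $\Lambda_d(b)\to\int_\om b\,d\mu$ for every $b\in\R[\x]$.
\end{prop}

\begin{proof}
(a) Fix $\eps>0$ and let $w:=a^+1_\om$. Then $w\geq0$ on $\R^n$, and $w-a\geq0$ on each $\om_i$. By Lemma
\ref{squares} there are polynomials $s$ and $s_{ij}$ with
\[\Vert w-s^2\Vert_2\leq\eps/2,\qquad\Big\Vert w-a-\sum_{j=0}^{m_i}g_{ij}s_{ij}^2\Big\Vert_2\leq\eps/2,\quad i=1,\ldots,p.\]
Subtracting, we get polynomial identities
\begin{equation}\label{certificate}
a\,=\,s^2-\sum_{j=0}^{m_i}g_{ij}\,s_{ij}^2+e_i\qquad\mbox{with }\Vert e_i\Vert_2\leq\eps,\quad i=1,\ldots,p.
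\end{equation}
Let $d$ be so large that $s,e_i\in\R[\x]_d$ and $s_{ij}\in\R[\x]_{d-r_{ij}}$ for all $i,j$. Apply $L_{\y^{i,d}}$ to the
$i$-th identity and sum over $i$. The constraints of $\Q_d$ and (\ref{cs}) yield
\[\Lambda_d(a)\,\leq\,\Lambda_d(s^2)+p\,\eps\,\leq\,\int s^2d\mu+p\,\eps\,\leq\,\int_\om a^+d\mu+(p+1)\,\eps.\]

(b) For $t>0$ we have $\Lambda_d(b)\leq\Lambda_d(tf+b)-tf^*$. So by (a),
\[\limsup_{d\to\infty}\Lambda_d(b)\,\leq\,\int_\om\big((tf+b)^+-tf\big)\,d\mu\,=\,\int_\om\max(b,-tf)\,d\mu.\]
Wherever $f>0$, the last integrand lies between $b$ and $b^+$, and tends to $b$ as $t\to\infty$. Dominated convergence
gives $\limsup_d\Lambda_d(b)\leq\int_\om b\,d\mu$. The same inequality for $-b$ completes the proof.
\end{proof}

\begin{theorem}[{cf.\ \cite[Theorem 3.2]{LE}}]\label{thm}
Let Assumption \ref{dense} hold. Then:

\noindent
{\rm (i)} Each $\Q_d$, $d\geq d_0$, has an optimal solution, and $\rho^f_d\downarrow f^*$ as $d\to\infty$.

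\noindent
{\rm (ii)} For any choice of optimal solutions $(\y^{1,d},\ldots,\y^{p,d})$,
\begin{equation}\label{moments}
\lim_{d\to\infty}\,\sum_{i=1}^py^{i,d}_\alpha\,=\,\int_\om\x^\alpha\,d\mu,\qquad\forall\alpha\in\N^n.
\end{equation}
\end{theorem}

\begin{proof}
The vectors
\begin{equation}\label{true}
y^i_\alpha:=\int_{\A_i}\x^\alpha\,d\mu,\qquad\vert\alpha\vert\leq2d,\quad i=1,\ldots,p,
\end{equation}
are feasible, because the $\A_i$ are disjoint and $\A_i\subset\om_i$. Their value is $f^*$, so $\rho^f_d\geq f^*$.
The feasible set is closed, and it is bounded by (\ref{sandwich}), since every $y^i_\alpha$ is an entry of
$\M_d(\y^i)$. So the supremum is attained. Truncation maps feasible solutions of $\Q_{d+1}$ to feasible solutions of
$\Q_d$ with the same value, so $\rho^f_{d+1}\leq\rho^f_d$. Finally, apply Proposition \ref{main}(b) to the optimal
solutions, with $b=f$ and with $b=\x^\alpha$.
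\end{proof}

\subsection{The Stokes constraints}
Assume now that on $\om$ the measure $\mu$ has the density $q\exp(r)$ with respect to Lebesgue measure, where
$q,r\in\R[\x]$. This covers the Lebesgue measure on a box that contains $\om$, the Gaussian measure, and the
exponential measure when $\om\subset\R^n_+$. Following \cite{LE}, let $g:=\prod_{i,j}g_{ij}$ and
\[p_{\alpha,k}:=q\,\partial_k(\x^\alpha g)+2\,\x^\alpha g\,\partial_kq+\x^\alpha g\,q\,\partial_kr,
\qquad\alpha\in\N^n,\ k=1,\ldots,n,\]
where $\partial_k=\partial/\partial x_k$. Let $J_{d_0}\subset J_{d_0+1}\subset\cdots$ be sets of pairs $(\alpha,k)$ such
that $\deg p_{\alpha,k}\leq2d$ on $J_d$. (The choice in \cite{LE} is $\vert\alpha\vert+\deg p_{\alpha,k}\leq2d$.) The
program $\Q^{\rm Stokes}_d$, with optimal value $\rho^{\rm Stokes}_d$, is $\Q_d$ with $f=1$ and with the additional
constraints
\begin{equation}\label{stokes}
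L_{\y^i}(p_{\alpha,k})=0,\qquad(\alpha,k)\in J_d,\quad i=1,\ldots,p.
\end{equation}

\begin{theorem}[{cf.\ \cite[Theorem 3.4]{LE}}]\label{thm-stokes}
Let Assumption \ref{dense} hold. Each $\Q_d^{\rm Stokes}$, $d\geq d_0$, has an optimal solution,
$\rho^{\rm Stokes}_d\downarrow\mu(\om)$ as $d\to\infty$, and any choice of optimal solutions satisfies {\rm (\ref{moments})}.
\end{theorem}

\begin{proof}
The constraints (\ref{stokes}) define a closed set and are preserved by truncation. So the proof of Theorem
\ref{thm} applies as soon as the vectors (\ref{true}) satisfy them. Put $G:=\x^\alpha g\,q^2\exp(r)$, so that
$\partial_kG=p_{\alpha,k}\,q\exp(r)$. We must show that
\[\int_{\A_i}\partial_kG\,d\x\,=\,0.\]
Both $G$ and $\partial_kG$ are polynomial multiples of the density, hence Lebesgue integrable on $\A_i$. By Fubini's
theorem it suffices to show that $\int_{\A_i\cap D}\partial_kG\,dx_k=0$ for each line $D$ parallel to the $k$-th axis
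such that both functions are integrable on $\A_i\cap D$.

If $g$ vanishes identically on $D$, then so do $G$ and $\partial_kG$. Otherwise the zeros of $g$ cut $D$ into finitely
many open intervals, on each of which all the polynomials defining $\om$ have constant sign. Up to a finite set,
$\A_i\cap D$ is therefore a union of some of these intervals. Let $I$ be one of those in the union. At a finite endpoint
of $I$ we have $G=0$, because $g=0$. At an infinite endpoint $G$ has a limit, because $\partial_kG$ is integrable on $I$,
and this limit is $0$, because $G$ is integrable on $I$. Hence $\int_I\partial_kG\,dx_k=0$.
\end{proof}

\begin{rem}
Lower bounds come from the complement, as in \cite{LE}. Let $d\mu=q\exp(r)1_\B\,d\x$, where $\B\supset\om$ is a box,
$\R^n_+$ or $\R^n$, and discard any $g_{ij}$ that is the zero polynomial. The set
\[\om':=\bigcup_{j_1=1}^{m_1}\cdots\bigcup_{j_p=1}^{m_p}\{\x\in\B:\ -g_{ij_i}(\x)\geq0,\ i=1,\ldots,p\}\]
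is again a union of basic sets, and it agrees with $\B\setminus\om$ outside the null set $\{g=0\}$. Either theorem,
applied to $\om'$ with $f=1$, gives values $\rho'_d$ with $1-\rho'_d\uparrow\mu(\om)$.
\end{rem}

\subsection{Gaussian measure and non-compact sets}\label{noncompact}
Compactness of $\om$ was never used. To cover the remaining measures of \cite{LE} we only have to check Assumption
\ref{dense} for them. This density result is known, see de Jeu \cite[Theorem 2.3]{dejeu}. We include the standard
Fourier proof, arranged one coordinate at a time.

\begin{lemma}
Assumption \ref{dense} holds for the Gaussian and exponential measures. More generally, it holds under Carleman's
condition
\begin{equation}\label{carleman}
\sum_{\ell\geq1}\Vert x_k\Vert_{2\ell}^{-1}=+\infty,\qquad k=1,\ldots,n.
\end{equation}
\end{lemma}

\begin{proof}
Let $H$ be the space of complex $h\in L_{6/5}(\mu)$ with $\int a\,h\,d\mu=0$ for all $a\in\R[\x]$. By duality it
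suffices to show that $H=\{0\}$. Fix $h\in H$, $a\in\R[\x]$ and $k$, and let
$F(t):=\int\exp({\rm i}\,tx_k)\,a\,h\,d\mu$ for $t\in\R$. By H\"older's inequality $F$ is smooth, and for all $\ell\geq0$,
\begin{equation}\label{derivatives}
F^{(\ell)}(0)=0,\qquad\sup_t\vert F^{(\ell)}(t)\vert\leq C\,M_\ell,
\end{equation}
where $C:=\Vert h\Vert_{6/5}\Vert a\Vert_{12}$ and $M_\ell:=\Vert x_k^\ell\Vert_{12}$. We claim that $F=0$.

For the Gaussian and exponential measures, $\exp(c\vert x_k\vert)\in L_{12}(\mu)$ for some $c>0$, and
$M_\ell\leq\ell!\,c^{-\ell}\,\Vert\exp(c\vert x_k\vert)\Vert_{12}$. So $F$ is real analytic on $\R$, and the claim follows.

For the general case we use the Denjoy--Carleman theorem \cite[Theorem 19.11]{rudin}: if positive numbers $M_\ell$
satisfy $M_0=1$, $M_\ell^2\leq M_{\ell-1}M_{\ell+1}$ and $\sum_{\ell\geq1}M_\ell^{-1/\ell}=+\infty$, then a smooth function
on $\R$ that satisfies (\ref{derivatives}) is zero. We may assume $M_\ell>0$, since otherwise $x_k=0$ almost everywhere and
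$F=F(0)=0$. The inequality $M_\ell^2\leq M_{\ell-1}M_{\ell+1}$ is Cauchy--Schwarz. Finally,
$M_\ell^{-1/\ell}=\Vert x_k\Vert_{12\ell}^{-1}$ runs through every sixth term of the series (\ref{carleman}). The terms of
that series are non increasing, so this subseries diverges too. This proves the claim.

Since $a$ was arbitrary, $H$ is stable under multiplication by each $\exp({\rm i}\,tx_k)$. Hence
$\exp({\rm i}\langle\xi,\x\rangle)\,h\in H$ for all $\xi\in\R^n$, and in particular this function has integral zero. Thus the
Fourier transform of the finite measure $h\,d\mu$ vanishes, and $h=0$.
\end{proof}

\section*{Conclusion}

Convergence of the hierarchy of \cite{LE} comes down to the approximate identity (\ref{certificate}) and the
Cauchy--Schwarz bound (\ref{cs}). A union is no harder than a single basic set, because the same square $s^2$ serves for
all the $\om_i$. The argument needs no Archimedean condition and no assumption on the interior or the boundary of $\om$.
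It does rely on the domination by $\M_d(\z)$, so it does not replace the Positivstellensatz in hierarchies that lack such a
constraint. We have not addressed rates of convergence, for which we refer to \cite{korda,rates}.

\end{document}
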